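# A Short Proof that Reinforcement Learning Follows the Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ianni (2007) bounds the probability that the renormalized Erev–Roth learning process ever strays from a contracting trajectory of the replicator dynamics. This paper derives the bound by expanding one square and stopping at the first large deviation. The proof uses no auxiliary lemma, no division of time into blocks and no martingale convergence theorem.

The bound holds from every starting date, with an explicit constant that does not involve the rate of contraction. That rate may even be zero. An example shows that the requirement of remaining in the region of contraction, used in the original proof but omitted from the original statement, cannot be dropped.

JEL: **C72, C73, D83.**

## 1 Introduction

Under reinforcement learning, a player chooses each action with probability proportional to the payoff it has earned so far. Roth and Erev (1995) and Erev and Roth (1998) used this rule to describe play in experiments. Its expected motion is of replicator type, so it is natural to ask whether realized play stays near a replicator trajectory. Over a bounded interval of time the question is routine. Whether an equilibrium is eventually learned, however, depends on an unbounded interval, where the usual Gronwall estimate gives no information.

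Theorem 1 of Ianni (2007) addresses this question for the process renormalized to a common step size $1/g(n)$.[1] It states that, where replicator trajectories contract, the probability of ever deviating by more than $\varepsilon$ after step $n_0$ is at most $C\varepsilon^{-2}\sum_{j\ge n_0}g(j)^{-2}$. It follows that experienced players who are near a strict Nash equilibrium are very likely to learn it.

The present paper gives a short proof. Until the first large deviation, each round adds at most $C/g(n)^2$ to the expected squared distance between the process and the trajectory. Summing over rounds gives the theorem. The tools are classical, and the contribution is to show that they suffice.

Section 2 sets out the model and Section 3 reviews earlier arguments. Section 4 states the theorem and applies it to strict equilibria. Section 5 concludes. The proof of the theorem opens the Appendix and depends on nothing else there.

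## 2 The model

There are $N$ players with $m$ actions each. At the action profile $a$, player $i$ receives $\pi^i(a)$, where $0<\underline\pi\le\pi^i(a)\le\overline\pi$. Payoffs extend multilinearly to the set $\Delta$ of mixed profiles, a product of $N$ simplices. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product.

At step $n$ each player has an urn of total weight
$$g(n)=\underline\gamma+n\underline\pi,\qquad \underline\gamma>0,$$
and composition $x^i(n)$. The players draw their actions $a_i(n)$ independently from their urns. Each adds her payoff to the weight of the action drawn. The urn is then rescaled to total weight $g(n+1)$. If $\mathbf 1_k$ denotes the $k$th unit vector, this gives
$$x^i(n+1)=x^i(n)+\frac{H^i(n)}{g(n)+\pi^i(a(n))},\qquad H^i(n)=\pi^i(a(n))\,\big[\mathbf 1_{a_i(n)}-x^i(n)\big].\tag{1}$$
This is system (6) of Ianni (2007), the subject of her theorem, with its error term written out.[2]

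Let $E_n$ denote expectation given the history before the draws of step $n$. Averaging over those draws gives $E_nH(n)=f(x(n))$, where
$$f^i_k(x)=x^i_k\,\big[\pi^i(k,x^{-i})-\pi^i(x)\big].\tag{2}$$
The replicator dynamics is $\dot x=f(x)$. It leaves $\Delta$ invariant, and we write $x^D(t,x)$ for its solution at time $t$ from $x$ at time $0$. Being polynomial, $f$ has a Lipschitz constant $L$ on $\Delta$.

## 3 An overview

Infinite-horizon comparisons between a stochastic algorithm and its mean differential equation go back at least to Ljung (1977); see also Benveniste et al. (1990). Ianni (2007) proceeds through three lemmas. The first uses martingale convergence to control the accumulated error. The second confines the process over short intervals. The third chooses blocks of time over which contraction outweighs both noise and discretization error. A union bound over the blocks ends the argument.

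A related literature estimates the probability of locking in to an attractor. Borkar (2008, Ch. 4) and Kamal (2010) combine blocks, Gronwall's inequality and martingale inequalities. Thoppe and Borkar (2019) use Alekseev's nonlinear variation of constants formula. These methods can give exponentially small bounds, at the price of considerably more work.

The argument below has two other sources. One is the recursion for the mean squared error, already present in Robbins and Monro (1951), together with the stopped Lyapunov functions of Kushner (1967). Ko and Li (2022), for example, use this combination to keep stochastic gradient iterates near a set of minima.

The other, and the closest, is stochastic contraction theory. Pham, Tabareau and Slotine (2009) take as a Lyapunov function the squared distance between a noisy and a noiseless trajectory of a contracting diffusion. Pham (2008) treats discrete time. They assume global contraction and obtain mean square bounds at each date. The first of these papers also notes that a supermartingale inequality gives bounds on paths over finite horizons. We use the same function. Stopping lets us work with a local hypothesis, and square summability of the steps lets the horizon be infinite.

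## 4 The main result

Start the process at step $n_0\ge0$ from a given point $x(n_0)\in\Delta$. The replicator trajectory with the same starting point, read on the clock of the process, is
$$y(n)=x^D(t_n,x(n_0)),\qquad t_n=\sum_{j=n_0}^{n-1}\frac1{g(j)}.$$
The contraction condition, numbered (7) in Ianni (2007), is
$$|x^D(t,x)-x^D(t,y)|\le(1-\lambda t)\,|x-y|.\tag{3}$$
We require it only for sufficiently small $t>0$, and how small may depend on the pair $(x,y)$. To say that it holds over a set $D$ may mean that one point of the pair lies in $D$, or that both do. The theorem covers each reading.

**Theorem 1** *Consider the process (1). Let $D\subseteq\Delta$, $\lambda\ge0$ and $n_0\le\overline N\le\infty$. Suppose that $y(n)\in D$ for $n_0\le n<\overline N$, and that one of the following holds:*

*(a) for some $\overline\varepsilon>0$, condition (3) holds whenever $y\in D$, $x\in\Delta$ and $|x-y|\le\overline\varepsilon$;*

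*(b) condition (3) holds whenever $x,y\in D$, and $x(n)\in D$ almost surely for $n_0\le n<\overline N$. In this case put $\overline\varepsilon=\infty$.*

*Then, for $0<\varepsilon<\overline\varepsilon$ and $C=2N\overline\pi(6\overline\pi+L)$,*
$$\Pr\Big[\sup_{n_0\le n\le\overline N}|x(n)-y(n)|>\varepsilon\Big]\le\frac C{\varepsilon^2}\sum_{n_0\le j<\overline N}\frac1{g(j)^2}.\tag{4}$$

The supremum runs over all steps, so (4) contains Ianni's inequality (8) for every index set $I$. No lower bound on $n_0$ is needed, $D$ need not be compact, and $\lambda=0$ is allowed.[3]

One difference in wording needs attention. The printed statement in Ianni (2007) mentions only $x(n_0)\in D$. Her Lemma 4, on which the proof rests, assumes that both the process and the trajectory are in $D$ at the steps where they are compared, as in (b). Some such requirement is necessary. In Example 1 of the Appendix, (3) holds on a ball that the trajectory leaves, and the left side of (4) equals one for every $n_0$.

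Case (a) places the requirement on the deterministic trajectory alone. It also applies under the second reading of (3), with no assumption on the process, if $\lambda>0$ and $D$ is the closure of its interior.[4] The trajectory may even spend a finite time outside $D$, at the cost of a larger constant.[5]

Theorem 1 holds in the norm of any scalar product, with the same proof and another value of $C$. This is convenient near a strict equilibrium $x^*$, where Ianni also passes to an adapted scalar product. Let $|\cdot|_*$ be the Euclidean norm of the coordinates belonging to actions not played at $x^*$. These coordinates determine a point of $\Delta$. Put $B_r=\{x\in\Delta:|x-x^*|_*\le r\}$.

**Remark 1** *Let $x^*$ be a strict Nash equilibrium. There are $r>0$ and $\lambda\in(0,1)$ such that (a) holds in the norm $|\cdot|_*$ with $D=B_r$ and $\overline\varepsilon=r$. Along every replicator trajectory starting in $B_r$, the distance to $x^*$ in this norm decreases to zero.*

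**Remark 2** *With $r$ as in Remark 1, let $x(n_0)\in B_{r/2}$, and let $C_*$ be the constant of Theorem 1 for $|\cdot|_*$. Then*
$$\Pr[x(n)\to x^*]\ge1-\frac{4C_*}{r^2}\sum_{j\ge n_0}\frac1{g(j)^2}.$$

**Proof.** Let $A$ be the event that $x(n)\in B_r$ for all $n\ge n_0$. Theorem 1 with $\varepsilon=r/2$ shows that $\Pr[A]$ is at least the right side. Now take $n_1\ge n_0$ and $0<\varepsilon<r$. Conditionally on any value $x(n_1)\in B_r$, the theorem applies afresh from step $n_1$, and the new trajectory tends to $x^*$. Hence
$$\Pr\big[A\cap\{\limsup_n|x(n)-x^*|_*>\varepsilon\}\big]\le\frac{C_*}{\varepsilon^2}\sum_{j\ge n_1}\frac1{g(j)^2}.$$
Letting $n_1\to\infty$ and then $\varepsilon\to0$ shows that $x(n)\to x^*$ almost surely on $A$. ∎

The bound is easy to evaluate. For $n_0\ge1$, telescoping gives $\sum_{j\ge n_0}g(j)^{-2}\le[\underline\pi\,g(n_0-1)]^{-1}$. The probability in (4) is therefore at most $\alpha$ once $g(n_0-1)\ge C/(\underline\pi\alpha\varepsilon^2)$.

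In outline, the proof of Theorem 1 runs as follows. To first order in the step size, the squared distance between $x(n)$ and $y(n)$ changes by a noise term and a drift term. The noise term has mean zero, and (3) makes the drift term nonpositive. Only terms of order $g(n)^{-2}$ remain. Contraction never has to offset the noise, which is why neither blocks nor a positive $\lambda$ are needed.

## 5 Conclusions

The infinite-horizon approximation rests on two facts: nearby replicator trajectories do not move apart, and the step sizes are square summable. Strict contraction is used only afterwards, to turn closeness to a trajectory into convergence to an equilibrium.

The learning rule enters the proof only through the two estimates (5) below. The same proof therefore covers any process in $\Delta$ whose increments are $O(1/g(n))$ and have conditional mean $f(x(n))/g(n)+O(1/g(n)^2)$.

## Appendix

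### Proof of Theorem 1

Write $h=h_n=1/g(n)$, $e(n)=x(n)-y(n)$ and $B=\sqrt{2N}\,\overline\pi$. Each simplex has diameter at most $\sqrt2$. Hence $|e(n)|\le\sqrt{2N}$ and $|H(n)|\le B$, and by averaging $|f|\le B$ on $\Delta$.

Since $0\le h-1/(g(n)+\pi^i)\le\overline\pi h^2$, equation (1) gives
$$|x(n+1)-x(n)|\le Bh,\qquad\big|E_n[x(n+1)-x(n)]-hf(x(n))\big|\le\overline\pi Bh^2.\tag{5}$$
Integrating the replicator equation over a time $h$ gives
$$|y(n+1)-y(n)|\le Bh,\qquad\big|y(n+1)-y(n)-hf(y(n))\big|\le\tfrac12LBh^2.\tag{6}$$
Now expand the square and use (5) and (6):
$$\begin{aligned}E_n|e(n+1)|^2&=|e(n)|^2+2\big\langle e(n),E_n[e(n+1)-e(n)]\big\rangle+E_n|e(n+1)-e(n)|^2\\&\le|e(n)|^2+2h\big\langle x(n)-y(n),f(x(n))-f(y(n))\big\rangle+Ch^2,\end{aligned}\tag{7}$$
because $\sqrt{2N}\,B(2\overline\pi+L)+4B^2=C$.

Let $\tau$ be the first step $n\ge n_0$ with $|e(n)|>\varepsilon$, or $\infty$ if there is none. If $n<\min(\tau,\overline N)$, then under either (a) or (b) the pair $(x(n),y(n))$ satisfies (3). Squaring (3) and differentiating at $t=0$, where its two sides agree, shows that the scalar product in the last line of (7) is nonpositive.

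Put $v_n=E|e(\min(n,\tau))|^2$, so that $v_{n_0}=0$. The event $\{\tau>n\}$ is determined before the draws of step $n$, and outside it the stopped error does not change. Thus (7) gives $v_{n+1}\le v_n+Ch_n^2$ for $n<\overline N$. For every finite $n\le\overline N$ it follows that
$$\varepsilon^2\Pr[\tau\le n]\le v_n\le C\sum_{j=n_0}^{n-1}h_j^2.$$
Take $n=\overline N$, or let $n\to\infty$ if $\overline N=\infty$. ∎

### Proof of Remark 1

We first record a sufficient condition for (3), valid for any scalar product. Let $\lambda>0$. Suppose that the Jacobian satisfies $\langle v,Df\,v\rangle\le-2\lambda|v|^2$, for all $v$ tangent to $\Delta$, along the segment from $y$ to $x$. Integration along the segment gives
$$\langle x-y,f(x)-f(y)\rangle\le-2\lambda|x-y|^2.\tag{8}$$
For $x\ne y$, the left side of (3) then has derivative at most $-2\lambda|x-y|$ at $t=0$. So (3) holds for small $t$.

Let $a^*$ be the profile played at $x^*$. Use the coordinates $x^i_k$ with $k\ne a_i^*$, in which $x^*=0$. By (2), $Df(0)$ is diagonal, with entries $\pi^i(k,a^*_{-i})-\pi^i(a^*)<0$. By continuity there are $r>0$ and $\lambda\in(0,1)$ for which the Jacobian condition holds, in the norm $|\cdot|_*$, on the convex set $B_{2r}$. This proves (a). Taking $y=0$ in (8) gives $\frac d{dt}|x|_*^2\le-4\lambda|x|_*^2$ on $B_{2r}$, which proves the last assertion. ∎

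### Example 1: starting in $D$ is not enough

This example serves only to justify the wording of Theorem 1.

Three players have two actions each. Player 3 earns 65 from her first action and 1 from her second. Players 1 and 2 each earn 17 from the second action. From the first, each earns 33, less 32 if the other of the two plays the first action, plus 128 if player 3 plays the second. Thus $\underline\pi=1$. If $p,q,w$ are the probabilities of the first actions, then
$$\begin{aligned}\dot p&=p(1-p)\,[16-32q+128(1-w)],\\ \dot q&=q(1-q)\,[16-32p+128(1-w)],\\ \dot w&=64\,w(1-w).\end{aligned}$$
Distances in $\Delta$ are $\sqrt2$ times Euclidean distances in $(p,q,w)$.

At $x^\circ=(\frac34,\frac34,\frac34)$ the symmetric part of $-Df$ is
$$\begin{pmatrix}12&6&12\\6&12&12\\12&12&32\end{pmatrix},$$
whose leading minors are $12$, $108$ and $1728$. It is positive definite, so by (8) condition (a) holds on a small closed ball $D$ around $x^\circ$, with some $\lambda\in(0,1)$. Along the trajectory from $x^\circ$ we have $p=q$, $w\to1$ and $\frac d{dt}\log\frac p{1-p}=16-32p+o(1)$. The trajectory therefore tends to the rest point $z=(\frac12,\frac12,1)$.

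We claim that $z$ has a neighbourhood $U$ such that, almost surely, the process is outside $U$ infinitely often. This is the phenomenon studied by Pemantle (1990). Since $z$ is on the boundary of $\Delta$, we verify it directly.

Let $u=p-q$. By symmetry $\dot u=b(x)u$ for a polynomial $b$, and $b(z)=8$. The function
$$s(x)=E\big[(H^1_1(n)-H^2_1(n))^2\mid x(n)=x\big]$$
is continuous and positive at $z$. Put $\kappa=2s(z)/5$. Choose $U$ so that $b\ge7$ and $2\kappa\le s\le3\kappa$ on $U$.

Let $W=W(n)=u(n)^2+\kappa h_n$ and $\delta=W(n+1)-W(n)$. We have $u(n+1)-u(n)=h(H^1_1-H^2_1)+O(h^2)$ and $h_{n+1}=h-h^2+O(h^3)$. Hence
$$\begin{aligned}E_n\delta&=2bhu^2+(s-\kappa)h^2+O(h^2|u|+h^3),\\ E_n\delta^2&=4sh^2u^2+O(h^3|u|+h^4).\end{aligned}$$
Also $|u|\le\sqrt W$ and $W\ge\kappa h$, so $\delta/W=O(\sqrt h)$. All implied constants are deterministic. Use $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$. For large $n$ and $x(n)\in U$ this gives
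$$E_n\log\frac{W(n+1)}{W(n)}\ge h\,\frac{(2b-4s/\kappa)u^2+(s-\kappa)h}{W}-O(h^{3/2})\ge\frac h2.$$
Fix any large $n_1$, and let $\theta$ be the first $n\ge n_1$ with $x(n)\notin U$. Summing yields
$$E\log W(\min(n,\theta))\ge\log(\kappa h_{n_1})+\tfrac12\Pr[\theta=\infty]\sum_{j=n_1}^{n-1}h_j.$$
The left side is bounded above and the sum diverges. So $\Pr[\theta=\infty]=0$, which proves the claim.

Since $y(n)\to z$, the left side of (4) with $\overline N=\infty$ equals one for all small $\varepsilon$ and every $n_0$. The right side tends to zero as $n_0\to\infty$, whatever the value of $C$. The requirement on the trajectory therefore cannot be dropped. Taking instead $D=\{z\}$ and $x(n_0)=z$ shows the same for the requirement on the process in (b). ∎

## Notes

[1] Ianni (2011) is a later version. All references to numbered statements are to the 2007 paper.

[2] Renormalization, used also by Arthur (1993) and Posch (1997), changes the law of the process; see Hopkins and Posch (2005). Without it, (4) can fail on the clock $t_n$. Let payoffs depend only on a player's own action, and be 20 or 10 for player 1 and 2 or 1 for player 2. The set where each inferior action has probability at most $1/4$ is invariant and satisfies (a). Start player 1's inferior action at probability $1/4$. Her unrenormalized urn at most triples between steps $n_0$ and $2n_0$, so this probability stays at least $1/12$. But $t_{2n_0}\to\log2$, so along the replicator trajectory its odds shrink by a factor tending to $2^{10}$.

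[3] Ianni's theorem asserts the existence of $C$. The particular value at the end of her proof differs from ours and is not claimed here. It is obtained by applying a bound on the mean of the error term to its modulus.

[4] Interior is meant in the affine hull of $\Delta$. Differentiating (3) at $t=0$ and letting $x\to y$ gives $\langle v,Df(y)v\rangle\le-\lambda|v|^2$ at interior points of $D$, and hence on $D$. By uniform continuity the same holds with $\lambda/2$ within some distance $\overline\varepsilon$ of $D$. The argument at (8) then gives (a), with $\lambda/4$ in place of $\lambda$.

[5] In case (a), suppose that $T=\sum_{n:\,y(n)\notin D}h_n$ is finite. At those steps the Lipschitz bound in (7) gives $v_{n+1}\le(1+2Lh_n)v_n+Ch_n^2$. So (4) holds with $Ce^{2LT}$ in place of $C$.
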